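# A Sharp Dimension Threshold for the Existence of Optimal Dictionaries in ℓ₀ Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for sparse dictionary learning (SDL) with the ℓ₀ penalty either assume that the codes stay bounded or confine them to a box. This paper asks whether the model without the box has a minimizer at all. The answer depends on the dimension $n$ of the signals. For $n\le2$ a minimizer always exists. For $n=3$ it exists for almost all data, though not for all. For every $n\ge4$, once the number of atoms exceeds an absolute constant, there is an open set of data with no minimizer. For samples from a suitable smooth density, this failure has probability tending to one. It also occurs for the K-SVD objective. On such data the box is active however large it is, and descent sequences started near the optimal value have diverging codes.

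## 1. Introduction

Sparse dictionary learning is a standard test problem for nonconvex and nonsmooth optimization. Given signals $Y=(y_1,\dots,y_p)\in\mathbb R^{n\times p}$ and $\lambda>0$, its ℓ₀ form is

$$\min_{D\in\mathcal D,\;W\in\mathbb R^{p\times m}}\ \Psi(D,W):=\tfrac12\|Y-DW^\top\|^2+\lambda\|W\|_0, \tag{1}$$

where $\mathcal D$ is the set of $n\times m$ matrices with unit columns, called atoms.

Wang, Liu, Song and Su [1] use (1) to evaluate their inexact proximal alternating direction method (IPAD). For real images they add a box $\|W\|_\infty\le U_b$ for stability. For synthetic data they switch it off. Their convergence theorem assumes a coercive objective and bounded iterates, and (1) is not coercive. This raises a question: *for generic data, does (1) have a solution without the box?*

Lack of coercivity does not settle the question. Nor does one bad support pattern, because (1) is free to choose another.

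### 1.1. Contributions

1. We show that (1) is solvable for all data exactly when $\min(n,m)\le2$, and that it is solvable for almost all data when $n=3$.
2. For every $n\ge4$ and every $m$ above an absolute constant, we construct an open set of data on which (1) has no solution. This covers undercomplete, complete and overcomplete dictionaries.
3. We deduce divergence of the codes for descent methods, and extend the construction to K-SVD.

## 2. Related Work

### 2.1. Bounded Codes in Dictionary Learning

The analyses of PALM [2] and IPAD [1] assume bounded iterates. Bao et al. [3] and Ravishankar et al. [4] obtain boundedness from a box. Aldroubi, Cabrelli and Molter [5] prove that a best fit by a union of subspaces exists when the subspaces are chosen independently. In (1) and in K-SVD [6] the subspaces share atoms, so that result does not apply. We know of no earlier result deciding generic attainment for either real model.

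### 2.2. Ill-posed Approximation Problems

De Silva and Lim [7] showed that real tensors can lack a best low-rank approximation on a set of positive volume. Qi, Michałek and Lim [8] proved that over $\mathbb C$ a best approximation from the image of a polynomial map almost always exists. They also noted that a real cusp can be the nearest point for an open set of data. Our construction uses that mechanism.

The closest results on sparse factorization are by Le, Riccietti and Gribonval [9]. They show that the set of products with prescribed supports on both factors, such as LU products, need not be closed. Here the dictionary is dense, the support is optimized, and the failure survives every small perturbation of the data.

For $n=3$, our compactification is a real version of Martin's picture variety [10], and we split colliding points by the rescaling of Fulton and MacPherson [11]. Encoding equations by incidences goes back to von Staudt and Mnëv. Lee and Vakil [12] prove a version with multiplicities. We construct the instance we need directly.

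## 3. The Existence Threshold

Let $\mathcal B\subset\mathbb R^{n\times p}$ be the set of data for which (1) has no minimizer. It is semialgebraic. We use the standard facts on semialgebraic choice, stratification, fibre dimension and critical values [13].

**Theorem 1.** *Let $\lambda>0$.*

*(i) If $\min(n,m)\le2$, then $\mathcal B$ is empty. If $n,m\ge3$, then $\mathcal B$ is nonempty for all large $p$.*

*(ii) If $n=3$, then $\mathcal B$ has dimension less than $3p$, and hence measure zero.*

*(iii) There is an absolute constant $m_0$ such that, for $n\ge4$ and $m\ge m_0$, the set $\mathcal B$ has nonempty interior for all large $p$. Moreover, there are a smooth compactly supported density on $\mathbb R^n$ and $c,C>0$ such that $p$ independent samples lie in $\mathcal B$ with probability at least $1-Ce^{-cp}$.*

Scaling the data is equivalent to changing $\lambda$. In the constructions we may therefore take $\lambda$ as small as we wish.

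### 3.1. Compact Reformulation

Suppose that any $\min(n,m)$ atoms of $D$ are independent. For $S\subseteq\{1,\dots,m\}$, let $L_S$ be the span of the atoms in $S$. Let $X^\circ$ be the set of all resulting tuples $(L_S)_S$, and let $X$ be its closure in the product of Grassmannians. Then $X$ is compact and semialgebraic.

The atoms of $x\in X$ are the subspaces $L_{\{i\}}(x)$. The *flat* $L_S(x)$ contains the atoms in $S$, but may be larger than their span. Put

$$c(y,S,x)=\tfrac12\operatorname{dist}^2(y,L_S(x))+\lambda|S|,\qquad F(x)=\sum_j\min_S c(y_j,S,x).$$

**Lemma 1.** *We have $\inf\Psi=\min_XF$. If $F$ has a minimizer in $X^\circ$, then $\Psi$ has a minimizer. If $\Psi$ has a minimizer, then $F$ has a minimizer at which every signal has an optimal support consisting of independent atoms.*

*Proof.* On $X^\circ$, $F$ is the minimum of $\Psi$ over $W$. Density and continuity give the first two claims.

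Let $(D,W)$ minimize $\Psi$, with supports $S_j$. The atoms in each $S_j$ are independent, since otherwise one could be dropped. Choose $x\in X$ with the atoms of $D$. Then $\sum_jc(y_j,S_j,x)\le\Psi(D,W)=\min F$. ∎

*Proof of Theorem 1(i).* Let $\min(n,m)\le2$ and let $x$ minimize $F$. All flats with $|S|\ge2$ equal $L:=L_{\{1,\dots,m\}}(x)$. If the atoms span $L$, the value $F(x)$ is attained. Otherwise all atoms coincide. We then use atom 1 for every singleton support and move atom 2 so that the two span $L$.

Now let $n,m\ge3$. As $t\to0$, the pairwise spans of $e_3$, $e_3+te_1$, $e_3+te_2$ tend to three distinct planes through $e_3$. Take $q>\binom m2+3$ pairwise nonparallel signals in each plane, none parallel to $e_3$. Add $N>6q$ copies of each of $m-3$ distinct directions outside the planes. The resulting $Y$ is a limit of products with $\|W\|_0\le s:=6q+N(m-3)$.

Suppose an exact factorization had $\|W\|_0\le s$. Then each of the $m-3$ directions is an atom. The other three atoms cannot supply two independent atoms to each plane. Hence some plane is not spanned by two atoms, and at most $\binom m2$ of its signals have support of size at most two. At most three of the $3q$ signals have support of size one. So $\|W\|_0\ge s+q-\binom m2-3>s$, a contradiction.

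Let $s^*\le s$ be the least number of nonzero entries with which $Y$ can be approximated arbitrarily well. For small $\lambda$, the infimum is $\lambda s^*$ and is not attained. Appending zero signals gives every larger $p$. ∎

### 3.2. Generic Existence in Dimension Three

Let $n=3\le m$. An element of $X$ consists of points $a_i$ and lines $L_{\{i,k\}}$ in the projective plane.

Fix supports $S_1,\dots,S_p$ and a set $J$ of indices with $|S_j|\le2$ for $j\in J$. Call the nonempty $S_j$ with $j\in J$ *observed*, and let $v(x)$ be the list of distinct observed flats. Write

$$G(x,Y)=\tfrac12\sum_{j\in J}\operatorname{dist}^2(y_j,L_{S_j}(x))=\phi(v(x),Y).$$

Represent an observed flat by a unit vector $\nu_S$: the atom for a point, and the normal for a line. Call $(x,Y)$ *regular* if $\langle\nu_{S_j},y_j\rangle\ne0$ whenever $j\in J$ and $S_j\neq\emptyset$.

**Lemma 2.** *For $Y$ outside a semialgebraic set of dimension less than $3p$, the following holds. If $x$ is a local minimizer of $G(\cdot,Y)$ on $X$ and $(x,Y)$ is regular, then $x$ is a limit of points $x'\in X^\circ$ with $v(x')=v(x)$.*

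*Proof.* **Step 1: two-sided openings.** Let $x\in X\setminus X^\circ$, and choose an affine chart containing its atoms. We define an analytic curve $x_t\in X$ through $x$, for $t$ of both signs, with atoms $a_i+tu_i$.

If the atoms are distinct, some triple is collinear. Choose $u$ so that its determinant has nonzero derivative, and let all lines join their atoms.

Otherwise let $A$, with $|A|\ge2$, index all the atoms at one point $P$. Take $x^k\in X^\circ$ tending to $x$, and fix $i_0\in A$. Rescale the vectors $a_i^k-a_{i_0}^k$, $i\in A$, to vectors $u_i^k$ of maximal norm one. Along a subsequence they converge to vectors $u_i$ that are not all equal.

For any $b\in\mathbb R^2$ and small $t\ne0$, replace $a_i^k$ by $P+t(u_i^k-b)$ for $i\in A$. This preserves the directions of lines within $A$. The limit is a point of $X$ in which:

- the atoms in $A$ are $P+t(u_i-b)$;
- lines within $A$ are translated with their atoms;
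- lines with one index in $A$ join their two atoms;
- everything else is unchanged.

This curve is analytic through $t=0$. The opening is the curve with $b=0$.

Choose the openings semialgebraically in $x$, and put $e(x)=\frac{d}{dt}v(x_t)\big|_{t=0}$.

**Step 2: a dimension count.** Partition $X\setminus X^\circ$ into finitely many semialgebraic manifolds $Z$. Arrange that on each $Z$ the coincidences and collinearities are constant, $e$ is continuous, and $v$ has constant rank $\rho$. Let $Z'\subset Z$ be the open set where $e(x)\notin dv(T_xZ)$. Let $\Gamma$ be the set of regular pairs $(x,Y)$ with $x\in Z'$ such that $d_v\phi$ annihilates $dv(T_xZ)+\mathbb Re(x)$.

Signal $y_j$ contributes $\pm\langle\nu,y_j\rangle P_{\nu^\perp}y_j$ to the gradient with respect to its flat, where $P_{\nu^\perp}$ is the orthogonal projection. So $Y\mapsto d_v\phi$ is a submersion at regular pairs, and

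$$\dim\Gamma\le\dim Z+3p-\rho-1.$$

Suppose $x\in Z'$ is a regular local minimizer for $Y$. Nearby points of $Z$ with the same value of $v$ are also regular local minimizers. Hence the fibre of $\Gamma$ over $Y$ has dimension at least $\dim Z-\rho$. Such $Y$ form a set of dimension at most $3p-1$, which we exclude.

**Step 3: opening without moving the observed flats.** At a regular local minimizer $x\in Z$ we now have $e(x)=dv(\dot x)$ for some $\dot x\in T_xZ$. Let $b_i$ be the velocities of the atoms under $\dot x$. If $\{i\}$ is observed, then $u_i=b_i$. If $\{i,k\}$ is observed, differentiating the incidence of $a_i$ with that line shows that $u_i-b_i$ is parallel to it.

If the atoms are distinct, move them with velocities $u_i-b_i$. This fixes $v$. It breaks the chosen collinearity, because $\dot x$ preserves it.

Otherwise the $b_i$, $i\in A$, have a common value $b$. The curve of Step 1 with this $b$ fixes $v$ and splits $A$.

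In both cases an arbitrarily small move gives another regular local minimizer. It removes a coincidence or a collinearity and creates none. Finitely many moves reach $X^\circ$. ∎

*Proof of Theorem 1(ii).* Suppose $\mathcal B$ has an interior point. Let $V(Y)=\inf\Psi$. Choose a minimizer $x(Y)$ of $F$ and optimal supports semialgebraically. There is an open box in $\mathcal B$ on which:

- $V$ is smooth;
- the supports $S_j$ are constant;
- the set $J$ of signals with nonzero residual is constant;
- the conclusion of Lemma 2 holds.

The cost with $x(Y)$ and the supports frozen touches $V$ from above at $Y$. Thus $\nabla_{y_j}V$ is the residual of $y_j$. On the box, $V$ is therefore independent of the signals outside $J$.

Fix $Y$ in the box. For $x'$ near $x=x(Y)$, form $Y'$ by projecting each $y_j$, $j\notin J$, onto $L_{S_j}(x')$. Then $Y'$ lies in the box, and

$$G(x',Y)+\lambda\sum_j|S_j|\ \ge\ V(Y')=V(Y)=G(x,Y)+\lambda\sum_j|S_j|. \tag{2}$$

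So $x$ is a local minimizer of $G(\cdot,Y)$.

The pair $(x,Y)$ is regular. For a line this is the definition of $J$. For a point, a signal orthogonal to its atom would be cheaper with the empty support. Lemma 2 now gives $x'\in X^\circ$ with equality in (2). By Lemma 1, $Y'\notin\mathcal B$, a contradiction. ∎

### 3.3. A Cusp in the Space of Dictionaries

The preceding proof rests on openings in two opposite directions. For $n\ge4$ we build a degeneration that opens in only one. It starts from the following configuration, constructed in Appendix A.

**Proposition 1.** *There are distinct points $a_1^0,\dots,a_{m_0}^0\in\mathbb R^2$ and finitely many marked lines with the following properties. Call a triple marked if it lies on a marked line.*

*(P1) There are analytic coordinates $(\xi,\eta,w,\zeta)$ on $(\mathbb R^2)^{m_0}$, centred at $a^0$, with $\xi,\eta$ scalar, such that the collinearity determinants of the marked triples generate the ideal of germs $(\xi^3,\eta^2,w)$.*

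*(P2) Let $z$ be a generic real function on the points. Suppose a function $z'$ and numbers $c_\ell$ make $z'-c_\ell z$ affine on each marked line $\ell$. Then all $c_\ell$ equal one number $c$, and $z'-cz$ is affine on the plane.*

*(P3) Each marked line carries at least seven points, and no nontrivial projective map of the line permutes them.*

Let $n\ge4$ and $m\ge m_0$. Identify $a\in\mathbb R^{n-1}$ with the atom spanned by $(1,a)$, and affine planes with three-dimensional subspaces. Place the configuration in $\mathbb R^2\times\{0\}$, and add $m-m_0$ *extra* points in general position.

**The chart.** Call the last $n-3$ coordinates *heights*. On the first $m_0$ points, write each height as $\alpha+h$. Here $\alpha$ is an affine function of the planar position, and $h$ vanishes at three fixed noncollinear points. Append the other values of $h$ to $w$. Append the coefficients of $\alpha$ and the displacements of the extra points to $\zeta$. In these coordinates, define $a(t,\theta)$ for $\theta=(\sigma,\omega,\zeta)$ by

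$$\xi=t^2,\qquad\eta=\sigma t^3,\qquad w=t^6\omega. \tag{3}$$

For any triple $T=\{i,j,k\}$, the analytic function $(a_j-a_i)\wedge(a_k-a_i)$ of $(t,\theta)$ is not identically zero. Divide it by the largest possible power of $t$. This shows that the plane $L_T(t,\theta)$ extends analytically across $t=0$ for $\theta$ outside a proper analytic set.

Moving $a^0$ slightly within $\{\xi=\eta=0,\ w=0\}$ keeps the first $m_0$ points coplanar and preserves (P1)–(P3). After such a move and a shear, we may assume that these exceptional sets do not cover $\{\zeta=0\}$.

**The defects.** For each marked line $\ell$, take affine coordinates $(\tau,\nu)\in\mathbb R\times\mathbb R^{n-2}$ with $\ell=\{\nu=0\}$. Let $\tau$ and the first component of $\nu$ be planar coordinates, and let the other components be the heights. For a function $f$ on a triple $T$ of $\ell$, its second divided difference is

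$$f[T]=\sum_{i\in T}\frac{f_i}{\prod_{j\in T\setminus\{i\}}(\tau_i-\tau_j)},\qquad \tau_i=\tau(a_i).$$

Put $\delta_T(a)=\nu[T]$. When $\delta_T\neq0$, the plane of $T$ has directions $a_j-a_i$ and $(0,\delta_T)$. Thus, given the atoms, the plane and the direction of $\delta_T$ determine each other continuously.

Let $\delta$ list all the $\delta_T$, and let $g=(\xi^3,\eta^2,w)$. There are analytic matrices $A,B$ with

$$\delta=A(a)g,\qquad g=B(a)\delta. \tag{4}$$

Indeed, the first component of $\delta_T$ is a unit times the planar collinearity determinant, so (P1) applies to it. Each height component is $h[T]$ plus the first component times a coefficient of $\alpha$. By (P2) with all $c_\ell=0$, the map $h\mapsto(h[T])_T$ is injective at $a^0$. It therefore has an analytic left inverse nearby. This proves (4).

Along the chart,

$$\delta=t^6\Delta(t,\theta),\qquad\Delta(t,\theta)=A(a(t,\theta))\,(1,\sigma^2,\omega)=\Delta(0,\theta)+O(t^2). \tag{5}$$

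**The base point.** Set $t=0$ and $\zeta=0$. On each marked line, lists of second differences form a space of constant dimension that varies continuously with the nodes. So $(\Delta_T)_T$ is such a list. Varying $\omega$ adds any element of the range of $d\delta(a^0)$, and hence produces every such list on a given line.

Write the first two components of $\Delta_T$ as $f[T]$ and $z[T]$. The function $f$ depends on the line. The function $z$ is common to all lines: it is the part of $\omega$ belonging to the first height.

We can therefore choose $\theta_0=(\sigma_0,\omega_0,0)$, with $\sigma_0\ne0$, satisfying the following generic conditions.

- Every $L_T$ is analytic near $(0,\theta_0)$. Put $\Pi_T=L_T(0,\theta_0)$.
- The function $z$ satisfies (P2).
- On each marked line, the slopes $s_T=z[T]/f[T]$ are finite and distinct. A cross-ratio of four slopes equals a cross-ratio of four nodes only if it does so identically in $(f,z)$.
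- For marked $T$, the plane $\Pi_T$ contains no point of $a^0$ off its marked line.

From now on, $v(x)$ lists the atoms of $x$ and its flats for marked triples. Its value at the base point is $v^0$.

**Lemma 3.** *(a) Suppose $x\in X$ has atoms $a^0$, and every marked $\Pi_T$ occurs among its flats $L_{T'}(x)$ with $|T'|=3$. Then $L_T(x)=\Pi_T$ for all triples, marked or not.*

*(b) There is $K>0$ such that every $x\in X$ with $v(x)$ near $v^0$ has $\xi(x)\ge0$ and admits $x'\in X$ with*

$$\xi(x')=0,\qquad\operatorname{dist}(v(x),v(x'))\le K\xi(x).$$

*If $\xi(x)=0$, the atoms of each marked triple are dependent.*

*Proof.* **Step 1: the labels are forced.** In (a), a triple $T'$ with $L_{T'}(x)=\Pi_T$ lies on the marked line of $T$. The planes through that line are distinct. So $L_T(x)=\Pi_{\pi T}$ for a permutation $\pi$ of the triples of the line.

For a four-element set $Q$ on the line and $i\in Q$,

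$$\delta_{Q\setminus\{i\}}=u-\tau_iu', \tag{6}$$

where $u,u'$ are the third divided differences of $\tau\nu$ and $\nu$ on $Q$. Hence the four slopes, when distinct, have the same cross-ratio as the four nodes. Approximating $x$ from $X^\circ$ shows that the slopes $s_{\pi(Q\setminus\{i\})}$ have the cross-ratio of the nodes of $Q$. By the choice of $\theta_0$, this holds identically in $(f,z)$.

For fixed $f$, these slopes are pairwise nonproportional linear forms $s_1,\dots,s_4$ in $z$. They satisfy

$$(s_1-s_2)(s_3-s_4)=\kappa(s_1-s_3)(s_2-s_4),\qquad\kappa\ne0.$$

By unique factorization, the four forms lie on one affine line. So any three of the corresponding functionals $z\mapsto z[T]$ are dependent, with nonzero coefficients. Every index in those three triples then occurs at least twice, and their union has four elements.

Thus $\pi$ maps the triples of each four-element set onto the triples of a four-element set. It is therefore an automorphism of the Johnson graph $J(r,3)$, where $r\ge7$ is the number of points on the line. Every such automorphism is induced by a permutation of the points [14, Theorem 9.1.2]. By (6), this permutation preserves all cross-ratios. By (P3), it is the identity. Hence $v(x)=v^0$.

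**Step 2: each line has one scale.** Let $x^k\in X^\circ$ satisfy $v(x^k)\to v^0$, and let $a^k$ be its atoms. With $\Delta=\Delta(0,\theta_0)$, we have

$$\delta_T(a^k)=\epsilon_T^k(\Delta_T+o(1)),\qquad\epsilon_T^k\ne0.$$

By (6), any three triples in a four-element set give a linear relation among their defects, whose coefficients have nonzero limits. The pairwise independent vectors $\Delta_T$ satisfy the limiting relation. So the ratios of the three scalars $\epsilon_T^k$ tend to one. The Johnson graph is connected, so one scalar $\epsilon_\ell^k$ serves for all triples of $\ell$.

**Step 3: all lines have the same scale.** Let $\epsilon^k=\max_\ell|\epsilon_\ell^k|$. By (4), $g(a^k)=O(\epsilon^k)$. Pass to a subsequence along which $\epsilon_\ell^k/\epsilon^k\to c_\ell$ and, for the first height, $h^k/\epsilon^k\to z'$. Since $\alpha^k\to0$, we obtain $z'[T]=c_\ell z[T]$ on each marked line.

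By (P2), all $c_\ell$ equal one number $c=\pm1$. Then (4) and (5) give

$$(\xi^3,\eta^2,w)(a^k)/\epsilon^k\ \longrightarrow\ cB(a^0)\Delta=c\,(1,\sigma_0^2,\omega_0).$$

Since $\eta^2\ge0$, we have $c=1$. This applies to every convergent subsequence. Hence $\xi(a^k)>0$ eventually, $\eta^2/\xi^3\to\sigma_0^2$, and $w/\xi^3\to\omega_0$. With the appropriate sign in $t_k=\pm\sqrt{\xi(a^k)}$,

$$a^k=a(t_k,\theta_k),\qquad(t_k,\theta_k)\to(0,\theta_0).$$

Every $L_T$ is continuous at $(0,\theta_0)$, so (a) follows.

For (b), fix a small compact neighbourhood of $(0,\theta_0)$. By what we just proved, its image contains $v(x)$ for every $x\in X^\circ$ with $v(x)$ near $v^0$. By compactness, the same holds for $x\in X$. If $x$ has parameters $(t,\theta)$, then $\xi(x)=t^2$. Take $x'\in X$ with parameters $(0,\theta)$. By (3) and (5), the atoms and marked planes change by $O(t^2)$. Finally, $t=0$ gives $\delta=0$. ∎

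### 3.4. Data Without an Optimal Dictionary

*Proof of Theorem 1(iii).* **Step 1: reference data.** Let $\mathcal T$ be the set of marked triples. Put $q=2\binom m3+1$ and take $N>3q|\mathcal T|$. We choose reference signals $y_j$ with weights $\kappa_j$ and designated supports.

- For each $i$, take a unit vector along the atom $a_i^0$, with weight $N$ and support $\{i\}$.
- For each $T\in\mathcal T$, take $q$ vectors in $\Pi_T$, each with weight one and support $T$. Choose them so that any three are independent and none lies in the span of two atoms or in $\Pi_{T'}$ with $T'\ne T$.

The designated supports have weighted size $s=Nm+3q|\mathcal T|$.

Suppose $x\in X$ and supports $S_j$ satisfy $y_j\in L_{S_j}(x)$ and $\sum_j\kappa_j|S_j|\le s$. Each signal of weight $N$ must have a singleton support. So, after relabelling, the atoms are $a^0$. Every other signal then needs at least three indices, and hence has exactly three. For each marked $T$, three of its $q$ signals share a support $T'$, so $L_{T'}(x)=\Pi_T$. By Lemma 3(a), $v(x)=v^0$ and all supports are the designated ones.

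By compactness, patterns of weighted size below $s$ have residual bounded away from zero. Thus, for small $\lambda$, the minimizers of the weighted cost are exactly the relabellings of

$$X_0=\{x\in X:v(x)=v^0\}.$$

On $X_0$, each reference signal has a unique optimal support.

Call a measure *$\varepsilon$-close* to a weighted list if it is carried by the $\varepsilon$-balls about the signals and gives each ball a mass within $\varepsilon$ of its weight. Put $F_\mu(x)=\int\min_Sc(y,S,x)\,d\mu(y)$. Let $\Phi_\mu(v(x))$ be the same integral with the designated supports. Then $\Phi_\mu$ is smooth on the product of Grassmannians, and $F_\mu\le\Phi_\mu\circ v$.

Fix a small neighbourhood $U$ of $X_0$. For $\mu$ close enough to the reference list, uniform convergence places every minimizer of $F_\mu$ in $U$, after relabelling. On $U$ the designated supports remain uniquely optimal, so $F_\mu=\Phi_\mu\circ v$ there.

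**Step 2: pushing the data against the cusp.** Replace $y_j$ by $y_j+\gamma r_j$, where $r_j$ is orthogonal to the designated flat. Write $\Phi^\gamma$ for the resulting smooth cost. Its gradient at $v^0$ with respect to one flat is $-\gamma\sum\kappa_jr_jy_j^\top$, summed over the signals of that flat. These signals span the flat, so we can choose the $r_j$ to give

$$\nabla\Phi^\gamma(v^0)=\gamma\nabla\xi(v^0).$$

For the same reason, $\Phi^0$ has a nondegenerate minimum at $v^0$. For small $\gamma$, the critical point $v^0$ of $\Phi^\gamma-\gamma\xi$ is therefore its strict minimizer on a neighbourhood independent of $\gamma$. We take $U$ so small that $v(U)$ lies in this neighbourhood and Lemma 3(b) applies.

Fix a small $\gamma>0$. Since $\xi\ge0$ on $U$, the minimizers for the shifted list are still the relabellings of $X_0$.

**Step 3: stability.** Let $\mu$ be $\varepsilon$-close to the shifted list. As $\varepsilon\to0$, we have $\Phi_\mu\to\Phi^\gamma$ in $C^1$, and relabelled minimizers satisfy $v(x)\to v^0$. For small $\varepsilon$, the function $\Phi_\mu-\gamma\xi$ thus has Lipschitz constant at most $\gamma/(2K)$ on a fixed ball about $v^0$.

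For a minimizer $x$, take $x'$ from Lemma 3(b). Then

$$0\ \ge\ F_\mu(x)-F_\mu(x')\ \ge\ \gamma\xi(x)-\frac{\gamma}{2K}\,K\xi(x)=\frac\gamma2\,\xi(x).$$

So $\xi(x)=0$, and every marked triple has dependent atoms. Yet these triples are the only optimal supports for their signals.

By Lemma 1, $Y\in\mathcal B$ whenever its empirical measure, scaled to total mass $\sum_j\kappa_j$, is $\varepsilon$-close to the shifted list. For all large $p$, such data contain an open set. Finally, take a smooth density supported in the balls, with masses proportional to $\kappa_j$. Hoeffding's inequality gives the probability bound. ∎

**Remark 1.** Along every minimizing sequence for these data, the atoms eventually stay near the distinct points $a_i^0$. Merging duplicate atoms therefore does not remove the obstruction, which comes from nearly dependent triples.

## 4. Consequences for Algorithms

### 4.1. Diverging Codes and the Box

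The analyses in [1, 2] rest on two estimates for the iterates $z^t=(D^t,W^t)$, with constants $a,b>0$ and the limiting subdifferential:

$$\Psi(z^t)-\Psi(z^{t+1})\ge a\|z^{t+1}-z^t\|^2,\qquad\operatorname{dist}(0,\partial\Psi(z^{t+1}))\le b\|z^{t+1}-z^t\|. \tag{7}$$

Here $\Psi$ includes the indicator of $\mathcal D$.

**Corollary 1.** *Let $Y\in\mathcal B$. There is $\varepsilon_*>0$ such that every sequence satisfying (7) with $\Psi(z^0)\le\inf\Psi+\varepsilon_*$ has $\|W^t\|\to\infty$. For all large $U_b$, every minimizer of (1) subject to $\|W\|_\infty\le U_b$ has $\|W\|_\infty=U_b$.*

*Proof.* For each support pattern $\Sigma$, consider $\frac12\|Y-DW^\top\|^2+\lambda|\Sigma|$ on the manifold $\mathcal D\times\mathbb R^\Sigma$. It has finitely many critical values. All exceed $\inf\Psi$, because the infimum is not attained. Choose $\varepsilon_*$ so that $\inf\Psi+\varepsilon_*$ lies below all these values, for all $\Sigma$.

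By (7), $\operatorname{dist}(0,\partial\Psi(z^t))\to0$. A bounded subsequence would have a convergent subsequence with constant support $\Sigma$. Its limit would be critical on $\mathcal D\times\mathbb R^\Sigma$, with value at most $\inf\Psi+\varepsilon_*$. This is impossible.

For large $U_b$, the minimum over the box is below $\inf\Psi+\varepsilon_*$. A minimizer in the interior of the box would be critical on its own manifold, which is again impossible. ∎

### 4.2. The K-SVD Model

K-SVD [6] minimizes $\|Y-DW^\top\|^2$ subject to a bound on the number of atoms per signal.

**Theorem 2.** *For $n\ge4$ and $m\ge4m_0+5$, the conclusions of Theorem 1(iii) hold for the K-SVD objective with at most three atoms per signal.*

*Proof.* Use the cost $\frac12\operatorname{dist}^2(y,L_T(x))$ with $|T|=3$. We must now identify the atoms from planes alone.

Let $M=m-m_0$. Call a triple *auxiliary* if it has at least two extra points. Its plane contains no other point of $a^0$. Give it weight one if it has exactly two extra points, and weight $(M-2m_0)/(M-2)\in(0,1]$ if it has three. The *load* of a projective point is the total weight of the auxiliary planes through it. Every $a_i^0$ has load $\binom M2$.

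Let $P$ be any other point. At most one pair of extra points is collinear with $P$. Every other pair lies in just one plane through $P$. So at most $\frac13\binom M2+M$ planes with three extra points contain $P$. For each $i\le m_0$, at most $M$ auxiliary planes contain both $a_i^0$ and $P$, since each is determined by an extra point off their joining line. The load of $P$ is thus at most

$$\tfrac13\tbinom M2+(m_0+1)M<\tbinom M2.$$

Take $q$ reference signals in every marked or auxiliary plane, as in Section 3.4. If $x$ fits them exactly, each of these planes occurs among its flats. Each therefore contains at least three atoms of $x$, counted with multiplicity. The loads of the atoms of $x$ then sum to at least $m\binom M2$.

Equality is forced. So all atoms lie among the $a_i^0$, and each auxiliary triple has total multiplicity three. Comparing triples shows that all multiplicities are one. Lemma 3(a) now determines all the planes.

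Let $v$ list the marked and auxiliary planes. Near $v^0$, each atom is a smooth function of the auxiliary planes through it, for instance their least-squares intersection. Thus $\xi$ is a smooth function of $v$. The auxiliary planes depend smoothly on the atoms, so Lemma 3(b) remains valid. The localization in Step 1 of Section 3.4, and Steps 2 and 3, now apply unchanged. Every minimizer on $X$ has dependent marked triples.

Consider a signal whose unique optimal support is a marked triple $T$. Its projection onto $L_T(x)$ is close to its reference vector. It therefore lies outside the two-dimensional span of the atoms of $T$. As in Lemma 1, no actual factorization attains the infimum. ∎

## 5. Conclusions

The unboxed ℓ₀ dictionary learning model is solvable for almost all data, for every number of atoms and signals, exactly when $n\le3$. From dimension four onward it can fail on an open set, and the bound on the codes then determines the solution. The constant $m_0$ from our construction is large, and we have not determined the smallest number of atoms for which failure on an open set occurs. We make no claim that the particular data sets of [1] lie in $\mathcal B$.

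## Appendix A: Proof of Proposition 1

**Step 1: a triple root and a double root.** In homogeneous coordinates, put

$$P_0(s)=(1,\,1-2s,\,-3-2s),\qquad P_i(s)=P_0(s)+\bigl(1+(i-2)s\bigr)e_i,\quad i=1,2,3.$$

Expansion gives $\det(P_1,P_2,P_3)=2s^3$. With $P_0(s)=(1-2s,\,1,\,-3-2s)$ instead, the determinant is $-2s^2$. We use one copy of each figure, with parameters $\xi$ and $\eta$.

Call $P_0,\dots,P_3$ the *moving points* and $e_1,e_2,e_3$ the *centres*. Each moving point runs along a rational line, its *track*. The *moving lines* are the three rays $e_iP_0P_i$ and the closing line $P_1P_2$.

At $s=0$ we have $P_0=(1,1,-3)$, and the closing line is $X_1+X_2+X_3=0$. Each moving line contains exactly three of the seven points. The track of $P_0$ has normal $(4,-1,1)$ or $(1,-4,-1)$, so it contains no centre. It follows that no track is a ray. The coordinates of $P_i'(0)$ sum to $i-6\ne0$ for $i=1,2,3$, so no track is the closing line. Thus each track contains only its own moving point.

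Place the two figures, at $s=0$, in one plane by generic rational projective maps. Then no point of one lies on a track or moving line of the other. Also, all their points are finite, and no moving line has slope $0$, $1$ or $\infty$.

**Step 2: fixing the centres and tracks.** Choose a small rational square with horizontal and vertical sides that misses the moving lines. Choose it so that no line of slope $0$, $1$ or $\infty$ meeting it contains a moving point. Divide it into a fine grid, with grid coordinates $(i,j)$.

Start from the frame consisting of $(0,0)$, $(1,1)$ and the horizontal and vertical points at infinity. Construct further points by intersecting two lines that each join two earlier points. This gives $(1,0)$ and the diagonal point at infinity. From $(i,0)$ we obtain $(i+1,1)$ and then $(i+1,0)$. Next come the points $(i,i)$, and then all $(i,j)$. Only the three stated slopes and the line at infinity are used.

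Any rational point other than a moving point is the intersection of two rational lines that cross the square and miss the moving points. For a suitable mesh, each of these lines contains two grid points. In this way construct the six centres, and two rational points on each track that lie off the moving lines.

Mark all lines used, together with the tracks and the moving lines. Add each $P_0$ as a free point on its track. Add each other $P_i$ as the intersection of its ray and its track. The only incidences involving a moving point or a moving line are those of Step 1.

**Step 3: properties (P2) and (P3).** Mark four generic lines $k_1,\dots,k_4$. Add their intersections with one another and with all older marked lines. Then add generic points to each marked line until it has at least six, and finally one more.

Consider a projective symmetry of the points on a line. It sends at least three of the earlier points to earlier points, so it belongs to a finite set of maps independent of the last point. For each nontrivial map in that set, only finitely many positions of the last point are fixed or are sent to an earlier point. A generic position therefore gives (P3). Now choose an affine chart containing all the points.

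The pairs $(z',(c_\ell))$ in (P2) form the kernel of a linear system depending on $z$. This kernel always contains the four-dimensional space described there. By semicontinuity of rank, it suffices to find one $z$ for which it contains nothing more.

Set $z=1$ where $k_3$ meets an older line and where $k_4$ meets $k_1$, $k_2$ or $k_3$. Set $z=0$ elsewhere. Let $\alpha_\ell=z'-c_\ell z$ be affine on each marked line $\ell$. The functions $\alpha_{k_1}$ and $\alpha_{k_2}$ agree at $k_1\cap k_2$. After subtracting an affine function from $z'$, both vanish.

Every older line, and also $k_3$, meets $k_1$ and $k_2$ at two points where $z=z'=0$. Its $\alpha_\ell$ therefore vanishes. The intersections of $k_4$ with two older lines then give $\alpha_{k_4}=0$. The points where $z=1$ force all $c_\ell$ to agree. This proves (P2).

**Step 4: property (P1).** List the points in order of construction, defining each $k_i$ by two free points on older lines. After the frame, every point is of one of two kinds. It is either free on a line through two earlier points, or the intersection of two distinct such lines. Let $w$ list the corresponding collinearity determinants. Their differentials are independent, because the construction is triangular.

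The manifold $\{w=0\}$ has as coordinates the frame, the parameters $\xi,\eta$ read in that frame, and the positions of the remaining free points. On this manifold, the grid, centres and tracks form a projective image of the original ones, so all their incidences persist. Every other incidence is imposed by the construction, except that of $P_3$ with the closing line in each figure.

Hence, on $\{w=0\}$, every marked determinant is zero or a unit times $\xi^3$ or $\eta^2$, and both powers occur. Extending the coordinates off the manifold gives (P1). ∎
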